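\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\title{\normalfont The Cost of a Sharp Confidence Term in Pointwise
Majorization, with Applications to Sub-Gaussian Vectors and Ergodic Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pointwise majorization bounds a process at all indices at once by a local
complexity $\Psi(t)$ plus a multiple of the deviation $D(t)$ of a single fixed
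index. We determine what it costs to bring that multiple down to one. For
sub-Weibull increments of order $\alpha$ and small $\eps$, consider the least
$A$ for which
\[
\|Z_t\|\le(1+\eps)D(t)+A\Psi(t)\qquad\text{for all }t
\]
holds at every confidence level. Over all metric spaces, and already over
finite Euclidean sets, $A\asymp\eps^{-1/\alpha}$. Over star-shaped subsets of a
normed space with modulus of smoothness $\rho$, we prove
\[
A\lesssim\sup_{\eps\le x\le1}\frac{x^{1-1/\alpha}}{\rho^{-1}(x)},
\]
with a matching lower bound in every space $\ell_r(F)$, $1\le r<\infty$. In such
a space, $\eps=0$ is possible if and only if $\alpha\ge2$ and the norm is
uniformly smooth of power type $\alpha/(\alpha-1)$. When a Euclidean
sub-Gaussian regime is mixed with a second regime, the coefficient $B$ of the
second confidence term must satisfy $B\log A\gtrsim\log(1/\eps)$, even for
linear processes, and this trade-off is attained on star-shaped sets. As
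applications, we obtain a Borell-type upper tail bound with the exact variance
term for every norm of a sub-Gaussian vector, and an envelope for stationary
scalar diffusions whose leading term is the central-limit one.
\end{abstract}

\section{Introduction}\label{sec:intro}

A confidence statement that is to survive a data-dependent choice of index
should hold at all indices together. One would like to pay for this with an
additive complexity term and to leave the fixed-index quantile unchanged.
Gaussian suprema allow this, by the inequality of \citet{borell} and
\citet{tis}. So does the variance term for bounded empirical processes of
independent data \citep{bousquet}. Both results use much more than the tails of
the increments.

Chaining uses nothing else \citep{dudley,talagrand87}, but its deviation bounds
multiply the quantile by a constant \citep{dirksen}. The same is true of its
pointwise forms, which go back to \citet{grr}; see \citet{xu} for the Gaussian
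case and the history. Our starting point is the theorem of \citet{hsl}. Let
$Z_{t_0}=0$, and suppose that
\begin{equation}\label{eq:inc}
\PP\Big\{\|Z_t-Z_s\|>\sum_{j=1}^m w^{1/\alpha_j}d_j(s,t)\Big\}\le2e^{-w},
\qquad s,t\in T,\ w\ge0 .
\end{equation}
For priors $\mu_1,\dots,\mu_m$ and a confidence parameter $u\ge1$, put
$v_j(t):=d_j(t,t_0)$ and
\begin{equation}\label{eq:defs}
D_j(t):=u^{1/\alpha_j}v_j(t),\quad
\Phi_j(t):=\int_0^{4v_j(t)}
\Big(\log\frac1{\mu_j(B_{d_j}(t,r))}\Big)^{1/\alpha_j}dr,\quad
\Psi_j:=\Phi_j+v_j .
\end{equation}
They show that $\|Z_t\|\le C\sum_j\{D_j(t)+\Phi_j(t)\}$ for all $t$ with
probability $1-e^{-u}$, and they leave the optimality of this bound open. At a
fixed index, \eqref{eq:inc} gives $\sum_jD_j(t)$ with coefficient one. Wherever
the $\Phi_j$ are finite, this term dominates as $u\to\infty$, so its
coefficient governs the exponential rate of the tail. We ask how close to one
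it can be made while the rest of the envelope keeps its additive form.

When $m=1$, the answer depends on the geometry of the index set. The table
gives, as $\eps\downarrow0$, the order of the least $A$ for which
$(1+\eps)D+A\Psi$ is an envelope for all processes of order $\alpha$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Index sets & Least $A$ & $\eps=0$ possible\\
\hline
metric spaces, or finite subsets of $\ell_2$ & $\eps^{-1/\alpha}$ & never\\
star-shaped subsets of $\ell_p$, $1<p\le2$ & $\eps^{-(1/\alpha+1/p-1)_+}$
 & iff $\alpha\ge p/(p-1)$\\
star-shaped subsets of $\ell_p$, $2\le p<\infty$ & $\eps^{-(1/\alpha-1/2)_+}$
 & iff $\alpha\ge2$\\
\hline
\end{tabular}
\end{center}
The last two rows are cases of one formula in terms of the modulus of
smoothness (Theorem~\ref{thm:star}). In particular, sub-Gaussian increments on
a star-shaped subset of a Hilbert space imply
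\[
\|Z_t\|\le D(t)+C\Psi(t)\qquad\text{for all }t,
\]
with no Gaussianity, independence or linearity. Without star-shapedness there
is a further term $\Psi^{2/3}D^{1/3}$, and it cannot be removed.

When $m\ge2$, a second obstruction appears. Suppose that the first regime is
Hilbertian and sub-Gaussian, that the second is given by a seminorm, and that
the set is star-shaped. We prove the envelope
\[
D_1+C\big\{\Psi_1+\Phi_2+D_2\log(e+D_1/D_2)\big\}
\]
and show that the logarithm is necessary, even for linear processes. Hence
Bernstein tails for all linear functionals do not imply the analogue of
Bousquet's inequality with chaining functionals in place of the expected
supremum.

Several earlier results aim at a sharp leading term. The entropy bounds in
\citet{bk} reach the coefficient $1+\eps$ for sub-Gaussian suprema, with a
factor of order $1/\eps$ on a Dudley integral. For empirical processes,
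\citet{bahmani} keeps an instance-dependent quantile by treating one coarse
approximation separately and chaining the remainder. Our bound for general
metric spaces uses the same device, and our lower bound shows that nothing does
better there. The star-shaped bounds need a different chain, whose points stop
short of the target. For sub-Gaussian vectors, \citet{hkz} obtain the exact
variance term for Euclidean norms. For general norms, \citet{vh} proves
domination in convex order by a multiple of a Gaussian vector. Under the
moment-generating-function definition, \citet{kca} obtain the multiple
$2\sqrt2$ and show that it cannot be one. To our knowledge, the exact variance
term for general norms, the characterization by smoothness, and the
logarithmic obstruction are new.

\paragraph{Paper Structure.}
Section~\ref{sec:metric} fixes the setting and treats general metric spaces.
Sections~\ref{sec:star} and~\ref{sec:mixed} contain the main results, for one
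metric and for finitely many. Sections~\ref{sec:subg} and~\ref{sec:diff} give
the applications. External results are stated in Appendix~\ref{app:tools}, and
the proofs follow in the remaining appendices.

\section{The Confidence Term on General Metric Spaces}\label{sec:metric}

Let $T$ be a measurable space with finite pseudo-metrics $d_1,\dots,d_m$ whose
closed balls $B_{d_j}(t,r)$ are measurable, and let $T$ be separable under
$d_1+\dots+d_m$. The process takes values in a separable Banach space, has
almost surely continuous paths for this sum, vanishes at the anchor $t_0$, and
satisfies \eqref{eq:inc} with orders $\alpha_j>0$. The priors are probability
measures on $T$, and they and $u\ge1$ are fixed in advance. We use the notation
\eqref{eq:defs} and drop the subscript when $m=1$. Unless stated otherwise,
$C$ and $c$ are positive constants depending only on $m$ and the orders.

\begin{theorem}\label{thm:metric}
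With probability at least $1-e^{-u}$, for all $t\in T$ and all $\eps\in(0,1]$,
\[
\|Z_t\|\le(1+\eps)\sum_{j=1}^mD_j(t)+C\sum_{j=1}^m\eps^{-1/\alpha_j}\Psi_j(t).
\]
\end{theorem}

The choice $\eps=1$ recovers the bound of \citet{hsl}. Since $\eps$ may depend
on $t$, for $m=1$ we can optimize it and obtain
\begin{equation}\label{eq:cross}
\|Z_t\|\le D(t)
+C\Big\{\Psi(t)+\Psi(t)^{\frac{\alpha}{\alpha+1}}D(t)^{\frac1{\alpha+1}}\Big\}.
\end{equation}
The zero process satisfies \eqref{eq:inc}, so optimality has to refer to a
class of processes.

\begin{definition}
Let $m=1$ and $\eps\ge0$. A number $A>0$ is \emph{valid at $\eps$} for a class
of processes if, for every member of the class, every prior and every $u\ge1$,
\[
\PP\big\{\|Z_t\|\le(1+\eps)D(t)+A\Psi(t)\text{ for all }t\in T\big\}
\ge1-e^{-u}.
\]
\end{definition}

\begin{theorem}\label{thm:metriclow}
Let $\alpha>0$ and $0<\eps\le1/2$. If $A$ is valid at $\eps$ for real processes
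of order $\alpha$ on finite subsets of $\ell_2$, then $A\ge c\,\eps^{-1/\alpha}$.
In particular, no $A$ is valid at $0$.
\end{theorem}

Setting all metrics but one to zero shows that each power of $\eps$ in
Theorem~\ref{thm:metric} is optimal. The example also attains the cross term in
\eqref{eq:cross} up to a constant. None of our lower bounds depends on the
factor $2$ in \eqref{eq:inc}, and for $\alpha=2$ Theorem~\ref{thm:metriclow}
also holds when sub-Gaussianity is defined through moment generating functions
(Remark~\ref{rem:robust}). The proofs are in Appendix~\ref{app:metric}.

\section{The Confidence Term on Star-Shaped Sets}\label{sec:star}

The set in Theorem~\ref{thm:metriclow} has no points between the anchor and a
distant cluster. We now suppose that such points are available.

\begin{assumption}\label{ass:star}
The set $T$ lies in a real vector space $V$, the anchor is $0$, and
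$d_j(s,t)=|s-t|_j$ for seminorms $|\cdot|_j$ with $|\cdot|_1\not\equiv0$. The
process is defined, and satisfies \eqref{eq:inc}, on the star hull
$\{\beta t:0\le\beta\le1,\ t\in T\}$.
\end{assumption}

The last requirement is automatic if $T$ is star-shaped about $0$. It also
holds for arbitrary $T\ni0$ when the process is linear and satisfies
\eqref{eq:inc} on $V$. The priors and the functionals are still those of $T$.

The modulus of smoothness of $|\cdot|_1$ and its inverse are
\[
\rho(s):=\sup\Big\{\frac{|a+b|_1+|a-b|_1}2-1:\ |a|_1=1,\ |b|_1\le s\Big\},
\qquad \theta(x):=\max\{s:\rho(s)\le x\}.
\]
Define
\begin{equation}\label{eq:Gamma}
\Gamma(\eps):=\sup_{\eps\le x\le1}\frac{x^{1-1/\alpha_1}}{\theta(x)},
\qquad 0<\eps\le1 .
\end{equation}
One always has $1/2\le\Gamma(\eps)\le\eps^{-1/\alpha_1}$. For a Hilbertian
seminorm, the parallelogram law gives $\rho(s)\le s^2/2$, and therefore
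\begin{equation}\label{eq:Hilbert}
\Gamma(\eps)\le\max\{1,\eps^{1/2-1/\alpha_1}\}.
\end{equation}
For a nonzero normed space $F$, we write $\ell_r(F)$ for the space of
$r$-summable sequences in $F$.

\begin{theorem}\label{thm:star}
Let $m=1$ and $\alpha>0$.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{ass:star}, with probability at least
$1-e^{-u}$, for all $t\in T$ and $\eps\in(0,1]$,
\[
\|Z_t\|\le(1+\eps)D(t)+C\,\Gamma(\eps)\Psi(t).
\]
\item[(b)] Let $V=\ell_r(F)$ with $1\le r<\infty$, and let
$0<\eps\le1/(16r)$. If $A$ is valid at $\eps$ for real processes of order
$\alpha$ on star-shaped subsets of $V$, then $A\ge c_{\alpha,r}\Gamma(\eps)$.
For $V=\ell_2$, validity for linear processes already implies this.
\end{enumerate}
\end{theorem}

The constants do not depend on $F$. Thus the theorem identifies the optimal
trade-off separately in each of these spaces, and it characterizes those in
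which nothing is lost.

\begin{corollary}\label{cor:smooth}
Let $V=\ell_r(F)$ with $1\le r<\infty$. Some finite $A$ is valid at $\eps=0$
for processes of order $\alpha$ on star-shaped subsets of $V$ if and only if
\[
\alpha\ge2\quad\text{and}\quad
\rho(s)=O\big(s^{\alpha/(\alpha-1)}\big)\ \text{ as }s\downarrow0 .
\]
For $V=\ell_p$, $1\le p<\infty$, the infimum of the valid $A$ has order
$\eps^{-\kappa}$ as $\eps\downarrow0$, where
$\kappa=(1/\alpha+1/\min\{p,2\}-1)_+$.
\end{corollary}

A one-scale calculation motivates the proof. Take $\alpha=2$ and $e^L$ unit
vectors of a Hilbert space within distance $r$ of each other, with
$r^2u\ll L\ll u$. A link shared by all chains costs $\sqrt u$ per unit length,
and a link private to one chain costs $\sqrt{u+L}$. Direct links from the anchor
exceed $D=\sqrt u$ by about $L/\sqrt u$. Passing through one point of the
cluster exceeds it by about $r\sqrt u$. If the chains instead separate at
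distance $h$ before the cluster, the excess is about
\[
hL/\sqrt u+r^2\sqrt u/h .
\]
The minimum over $h$ has order $r\sqrt L$, which is the complexity of the
cluster. The gain from such Y-shaped junctions is familiar in network design
\citep{gilbert}. Lemma~\ref{lem:path} places one junction at every scale, at
positions that depend on $t$ and are cheap to encode. The proofs are in
Appendix~\ref{app:star}.

\section{The Confidence Term for Finite-Metric Mixed-Tail Processes}
\label{sec:mixed}

We keep the first regime sharp and ask what happens to the others. In a
Bernstein inequality, the first regime is the variance term. No smoothness is
required of $|\cdot|_2,\dots,|\cdot|_m$.

\begin{theorem}\label{thm:mixed}
Suppose that Assumption~\ref{ass:star} holds, and fix $\Lambda\ge2$. With
probability at least $1-e^{-u}$, for all $t\in T$ and $\eps\in(0,1]$,
\[
\|Z_t\|\le(1+\eps)D_1(t)+C\Lambda\Gamma(\eps)\Psi_1(t)
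+C\sum_{j=2}^m\Big\{\Phi_j(t)
+\Big(1+\frac{\log(1/\eps)}{\log\Lambda}\Big)D_j(t)\Big\}.
\]
\end{theorem}

\begin{corollary}\label{cor:bern}
Under Assumption~\ref{ass:star}, let $|\cdot|_1$ be Hilbertian and
$\alpha_1\ge2$. Put $D_*:=\sum_{j\ge2}D_j$. With probability at least
$1-e^{-u}$, for all $t\in T$,
\[
\|Z_t\|\le D_1(t)+C\Big\{v_1(t)+\sum_{j=1}^m\Phi_j(t)
+D_*(t)\log\Big(e+\frac{D_1(t)}{D_*(t)}\Big)\Big\},
\]
where the last term is zero if $D_*(t)=0$.
\end{corollary}

The logarithm counts the junctions in the chain, each of which is charged the
confidence terms of the other regimes. Using fewer junctions increases the
factor $\Lambda$. The next theorem shows that no argument can improve this
exchange.

\begin{theorem}\label{thm:mixedlow}
Let $m=2$, $\alpha_1=2$ and $\alpha_2>0$. Let $\eps\in(0,1]$, $A\ge2$ and
$B\ge1$. Consider real linear processes satisfying \eqref{eq:inc} on a whole
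finite-dimensional space, with $|\cdot|_1$ Euclidean and $|\cdot|_2$ a
seminorm. Suppose that for every such process, every finite $T\ni0$, all priors
and all $u\ge1$, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:AB}
|Z_t|\le(1+\eps)D_1(t)+A\{\Psi_1(t)+\Psi_2(t)\}+BD_2(t)
\qquad\text{for all }t\in T .
\end{equation}
Then $B\log A\ge c\log(1/\eps)$.
\end{theorem}

For this class and every sufficiently large $A$, the two theorems show that the
least $B$ has order $1+\log(1/\eps)/\log A$. No finite pair $(A,B)$ works at
$\eps=0$. The example has $D_1/D_2\le2/\eps$ at all nonzero indices, so the
logarithm in Corollary~\ref{cor:bern} cannot be replaced by a nondecreasing
function of smaller order. The proofs are in Appendix~\ref{app:star}.

\section{Tail Bounds for Sub-Gaussian Processes and Vectors}\label{sec:subg}

Let $G$ be a standard Gaussian vector in $\RR^N$. For a bounded set $T\ni0$,
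write $W(T):=\EE\sup_{t\in T}\langle G,t\rangle$ and
$\sigma(T):=\sup_{t\in T}|t|$, where $|\cdot|$ is the Euclidean norm.

\begin{theorem}\label{thm:borell}
Let $T\subset\RR^N$ be bounded and star-shaped about $0$. Let $(Z_t)$ have
continuous paths, with $Z_0=0$ and
$\PP\{\|Z_t-Z_s\|>x|t-s|\}\le2e^{-x^2/2}$ for all $s,t\in T$ and $x\ge0$.
Then, for a universal $C$ and every $u\ge0$,
\[
\PP\Big\{\sup_{t\in T}\|Z_t\|>C\,W(T)+\sigma(T)\sqrt{2u}\Big\}\le e^{-u}.
\]
\end{theorem}

\begin{corollary}\label{cor:vector}
Let $X\in\RR^N$ satisfy $\PP\{|\langle X,t\rangle|>x\}\le2e^{-x^2/2}$ for all
unit vectors $t$ and all $x\ge0$. For every norm $\|\cdot\|$ on $\RR^N$, with
$\sigma:=\sup_{|z|\le1}\|z\|$, and every $u\ge0$,
\[
\PP\big\{\|X\|>C\,\EE\|G\|+\sigma\sqrt{2u}\big\}\le e^{-u}.
\]
\end{corollary}

The deviation term is exactly the Gaussian one, and $X=G$ shows that its
coefficient cannot be lowered. The universal constant of Talagrand's comparison
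theorem is thus needed only in front of the mean.

\section{Pointwise Envelopes for Diffusion Empirical Processes}\label{sec:diff}

We return to the diffusion studied by \citet{hsl}. Let
$dX_s=b(X_s)\,ds+\sigma(X_s)\,dW_s$ on $\RR$. Assume that $b$ and $\sigma$ are
Lipschitz, that $|\sigma|$ is bounded and bounded away from zero, and that
$b(x)\operatorname{sgn}(x)/\sigma^2(x)\le-\gamma<0$ outside a compact set.
Start $X$ from its invariant law $\pi$, and let $C_P$ be the Poincar\'e
constant in Lemma~\ref{lem:gao}. For bounded Borel $f$, put
$\bar f:=f-\pi(f)$ and
\[
Z_\tau(f):=\frac1{\sqrt\tau}\int_0^\tau\bar f(X_s)\,ds,\qquad
\mathcal V(f)^2:=\lim_{\tau\to\infty}\operatorname{Var}Z_\tau(f).
\]
Fix $\tau>0$. We use $|f|_1:=\sqrt2\,\mathcal V(f)$ with $\alpha_1=2$, and
$|f|_2:=C_P\|\bar f\|_\infty/\sqrt\tau$ with $\alpha_2=1$.

\begin{corollary}\label{cor:diff}
Let $\mathcal F\ni0$ be a class of bounded Borel functions that is separable in
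the uniform norm, with fixed Borel priors $\mu_1,\mu_2$. For a universal $C$
and every $u\ge1$, with probability at least $1-e^{-u}$, for all
$f\in\mathcal F$,
\[
|Z_\tau(f)|\le\mathcal V(f)\sqrt{2u}
+C\Big\{\mathcal V(f)+\Phi_1(f)+\Phi_2(f)
+\frac{C_P\|\bar f\|_\infty}{\sqrt\tau}\,u\,
\log\Big(e+\frac\tau{C_P}\Big)\Big\}.
\]
\end{corollary}

The first term agrees, as $u\to\infty$, with the quantile of the normal limit
of $Z_\tau(f)$. In the envelope of \citet{hsl} it carries an unspecified
constant. We remove that constant at the cost of a logarithm in the term of
order $\tau^{-1/2}$. The proofs for both applications are in
Appendix~\ref{app:appl}.

\section{Discussion}

Under an increment condition alone, an additive envelope must in general
inflate the fixed-index quantile, and Theorems~\ref{thm:metric}
and~\ref{thm:metriclow} give the exact order of the trade-off. On star-shaped
sets the cost is controlled by the smoothness of the norm, and it vanishes for
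Hilbertian sub-Gaussian increments. A second tail regime brings back a
logarithm.

Our lower bounds concern the worst process in a class. We do not claim that the
logarithm in Corollary~\ref{cor:diff} is needed for diffusions, where the
Markov property may remove it. Theorem~\ref{thm:star}(b) uses sums of copies of
$V$, and we leave open the exact trade-off in an arbitrary normed space.
Outside Hilbert space it also uses unions of segments, so convex index sets may
behave better.

\appendix

\section{Mathematical Tools}\label{app:tools}

These results are used only in Corollary~\ref{cor:smooth} and in the
applications.

\begin{lemma}[{\citealp[Section 1.e]{lt}}]\label{lem:moduli}
Every normed space of dimension at least two has
$\rho(s)\ge\sqrt{1+s^2}-1$. For $\ell_p$ with $1\le p<\infty$, one has
$\rho(s)\asymp s^{\min\{p,2\}}$ on $[0,2]$, with constants depending on $p$.
\end{lemma}

\begin{lemma}[\citealp{talagrand87}]\label{lem:mm}
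Every finite $K\subset\RR^N$ carries a probability measure $\mu$ such that, for
Euclidean balls and a universal $C$,
\[
\max_{t\in K}\int_0^\infty\sqrt{\log\frac1{\mu(B(t,r))}}\,dr
\le C\,\EE\max_{t\in K}\langle G,t\rangle .
\]
\end{lemma}

\begin{lemma}[\citealp{ggw}]\label{lem:gao}
Let the stationary diffusion of Section~\ref{sec:diff} satisfy
$\operatorname{Var}_\pi(h)\le\frac{C_P}2\int\sigma^2|h'|^2d\pi$ for locally
absolutely continuous $h\in L^2(\pi)$. For every bounded Borel $f$, the limit
$\mathcal V(f)^2$ exists and is at most $2C_P\|\bar f\|_{L^2(\pi)}^2$, and
\[
\PP\Big\{|Z_\tau(f)|>\mathcal V(f)\sqrt{2w}
+\frac{C_P\|\bar f\|_\infty}{\sqrt\tau}\,w\Big\}\le2e^{-w},
\qquad \tau,w>0 .
\]
\end{lemma}

Reversibility and the existence of a finite $C_P$ under our assumptions are
verified in \citet[Appendix D]{hsl}.

\section{Proofs in Section \ref{sec:metric}}\label{app:metric}

In all the upper bounds we write
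\[
n:=\lfloor\log_2u\rfloor,\qquad x_k:=2^k/u,
\]
so that $x_0=1/u$ and $1/2<x_n\le1$. Splitting the chain at level $n$ follows
\citet{dirksen}. The first two lemmas are condensed versions of arguments of
\citet{hsl}, with arbitrary weights allowed in the second.

\subsection{Upper bound}

\begin{lemma}\label{lem:finite}
Let $M:T\to[0,\infty]$. If $\PP\{\|Z_t\|\le M(t)\ \forall t\in K\}\ge1-e^{-u}$
for every finite $K\ni t_0$, then the same holds with $T$ in place of $K$.
\end{lemma}

\begin{proof}
For each rational $q>0$, choose a countable dense subset of $\{M\le q\}$. By
continuity of probability, the bound holds on the union of these subsets with
probability at least $1-e^{-u}$. On that event, path continuity gives
$\|Z_t\|\le q$ whenever $M(t)\le q$. Let $q\downarrow M(t)$.
\end{proof}

Define
\[
\tilde r_{j,k}(t):=\min\{r\ge0:\mu_j(B_{d_j}(t,r))\ge e^{-2^k}\},\qquad
r_{j,k}(t):=\min\{\tilde r_{j,k}(t),v_j(t)\}.
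\]
The first minimum exists because the mass of a closed ball is right-continuous
in $r$ and tends to one. If $r<r_{j,k}(t)$, then $r<v_j(t)$ and
$2^k<\log(1/\mu_j(B_{d_j}(t,r)))$. Summing the geometric series over these $k$
and integrating in $r$ gives
\begin{equation}\label{eq:radii}
\sum_{k\ge0}2^{k/\alpha_j}r_{j,k}(t)\le C\,\Phi_j(t).
\end{equation}

\begin{lemma}\label{lem:nets}
Let $K\ni t_0$ be finite and let $\lambda_{j,k}\ge0$. There are maps
$p_k:K\to K$, $k\ge0$, equal to the identity for large $k$, such that
$|p_k(K)|\le e^{2m2^k}$ and
\[
\sum_j\lambda_{j,k}d_j(t,p_kt)\le4\sum_j\lambda_{j,k}r_{j,k}(t),\qquad t\in K.
\]
\end{lemma}

\begin{proof}
If $|K|\le e^{2m2^k}$, take the identity. Otherwise, for each $j$, scan $K$ in
order of increasing $\tilde r_{j,k}$. Keep $t$ if the ball
$B_{d_j}(t,\tilde r_{j,k}(t))$ misses the balls of all points kept earlier. At
most $e^{2^k}$ points are kept, and every $t$ is within
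$2\tilde r_{j,k}(t)$ of one of them. Adding $t_0$ gives a set $N_j$ with
$|N_j|\le e^{2\cdot2^k}$ and $d_j(t,N_j)\le2r_{j,k}(t)$.

Assign to each $t$ a $d_j$-nearest point of $N_j$ for every $j$. These $m$
labels partition $K$ into at most $e^{2m2^k}$ cells. Let $p_k$ send each cell
to a point of that cell minimizing $h(s):=\sum_j\lambda_{j,k}d_j(s,N_j)$. Since
$t$ and $p_kt$ have the same labels,
$\sum_j\lambda_{j,k}d_j(t,p_kt)\le h(t)+h(p_kt)\le2h(t)$.
\end{proof}

\begin{lemma}\label{lem:union}
Let $Y_k$, $k\ge0$, be deterministic sets on which \eqref{eq:inc} holds, with
$|Y_k|\le e^{L2^k}$ and $L$ depending only on $m$. With probability at least
$1-e^{-u}$, for all $k$ and all $s,s'\in Y_k$,
\[
\|Z_s-Z_{s'}\|\le
\begin{cases}
(1+Cx_k)\sum_ju^{1/\alpha_j}d_j(s,s'),&k\le n,\\[2pt]
C\sum_j2^{k/\alpha_j}d_j(s,s'),&k>n.
\end{cases}
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:inc} to the pairs in $Y_k$ with
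$w=u+(2L+2)2^k=u(1+(2L+2)x_k)$. The total failure probability is at most
$2e^{-u}\sum_{k\ge0}e^{-2^{k+1}}\le e^{-u}$. Finally, use $x_k\le1$ for
$k\le n$ and $u<2^k$ for $k>n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metric}]
By Lemma~\ref{lem:finite}, applied to the infimum over $\eps$ of the envelope,
it suffices to treat a finite $K\ni t_0$. Use Lemma~\ref{lem:nets} with
$\lambda_{j,k}=\max\{u,2^k\}^{1/\alpha_j}$. Work on the event of
Lemma~\ref{lem:union} for $Y_k=\{t_0\}\cup\bigcup_{i\le k}p_i(K)$. For
$0\le l\le n$, the chain $t_0,p_lt,p_{l+1}t,\dots$ gives
\begin{align*}
\|Z_t\|&\le(1+Cx_l)\sum_jD_j(t)
+C\sum_{k\ge l}\sum_j\lambda_{j,k}d_j(t,p_kt)\\
&\le(1+Cx_l)\sum_jD_j(t)+C\sum_jx_l^{-1/\alpha_j}\Phi_j(t).
\end{align*}
The second line uses \eqref{eq:radii} and
$\lambda_{j,k}\le(2^k/x_l)^{1/\alpha_j}$ for $k\ge l$.

Let $x\in(0,1]$. If $x\ge1/u$, choose $l$ with $x/2<x_l\le x$. If $x<1/u$,
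choose $l=0$ and note that $x_0D_j\le x^{-1/\alpha_j}v_j$. In both cases
$\|Z_t\|\le(1+Cx)\sum_jD_j(t)+C\sum_jx^{-1/\alpha_j}\Psi_j(t)$, where we may
assume $C\ge1$. Take $x=\eps/C$.
\end{proof}

\subsection{Lower bound}

Each of our examples selects one of finitely many functions at random, on a
rare event. Building extremal processes from randomly located peaks is
classical; see \citet{talagrand90}. Here the Lipschitz constants have to be
tracked exactly.

\begin{lemma}\label{lem:rare}
Fix $u\ge2$ and pseudo-metrics $\bar d_j$. Let $f_i:T\to\RR$ be finitely many
continuous functions vanishing at $t_0$, and let $I$ be a uniform index.
Suppose that
\begin{equation}\label{eq:cond}
\PP\Big\{|f_I(s)-f_I(t)|>\sum_j(1+y)^{1/\alpha_j}\bar d_j(s,t)\Big\}\le e^{-uy},
\qquad s,t\in T,\ y\ge0 .
\end{equation}
Let $\xi$ be a uniform sign and $E$ an event of probability $2e^{-u}$, with
$\xi,E,I$ independent. Then $Z_t:=\xi\one_Ef_I(t)$ satisfies \eqref{eq:inc}
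for $d_j:=u^{-1/\alpha_j}\bar d_j$. If a deterministic $M$ bounds $|Z|$ on a
subset of $T$ with probability at least $1-e^{-u}$, then $|f_i|\le M$ on that
subset for some $i$.
\end{lemma}

\begin{proof}
For $w<u$, the probability in \eqref{eq:inc} is at most $\PP(E)\le2e^{-w}$. For
$w=u(1+y)$, it is at most $2e^{-u}e^{-uy}$. The last claim holds because
$\PP(E)>e^{-u}$.
\end{proof}

With this normalization, $D_j(t)=\bar d_j(t,t_0)$ and
\begin{equation}\label{eq:scaled}
\Psi_j(t)\le\int_0^\infty
\Big(\frac1u\log\frac1{\mu_j(B_{\bar d_j}(t,r))}\Big)^{1/\alpha_j}dr
+u^{-1/\alpha_j}\bar d_j(t,t_0).
\end{equation}
When $m=1$, multiplying the process and the metric by $u^{1/\alpha}$ restores
the metric $\bar d$ and does not affect validity.

\begin{lemma}\label{lem:cluster}
Let $m=1$, $\eta\in(0,1]$ and $\Delta>0$. Suppose that for every $u\ge2$ and
$N\ge2$ we are given an anchored space $(T,\bar d)$, points $t_1,\dots,t_N$,
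and functions $f_1,\dots,f_N$ vanishing at $t_0$, such that:
\begin{enumerate}
\item[(i)] $\bar d(t_i,t_0)=1$ and $\bar d(t_i,t_{i'})\le\Delta$ for all $i,i'$;
\item[(ii)] each $f_i$ is $(1+2\eta)$-Lipschitz, and
$f_i(t_i)\ge(1+\eta)/(1+2/u)$;
\item[(iii)] for each pair $s,t$, at most $u^2$ indices $i$ have
$|f_i(s)-f_i(t)|>\bar d(s,t)$.
\end{enumerate}
Put $y_0:=(1+2\eta)^\alpha-1$. Then \eqref{eq:cond} holds for
$N=\lceil u^2e^{uy_0}\rceil$. If $A$ is valid at some $\eps\le\eta/2$ for the
resulting processes, then $A\ge c\,\eta^{1-1/\alpha}/\Delta$.
\end{lemma}

\begin{proof}
The probability in \eqref{eq:cond} is zero for $y\ge y_0$ by (ii). For $y<y_0$
it is at most $u^2/N\le e^{-uy}$ by (iii). Take the uniform prior on the $t_i$.
By \eqref{eq:scaled}, $\Psi(t_i)\le\Delta(u^{-1}\log N)^{1/\alpha}+u^{-1/\alpha}$
for every $i$. Apply Lemma~\ref{lem:rare} and let $u\to\infty$ to get
$1+\eta\le1+\eps+A\Delta y_0^{1/\alpha}$. Since $y_0\le C\eta$, the claim
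follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:metriclow}]
Let $\eta=2\eps$, let $e_0,e_1,\dots$ be orthonormal, and set
\[
t_i:=\sqrt{1-\eta^2/2}\;e_0+\frac{\eta}{\sqrt2}\,e_i,\qquad
T:=\{0,t_1,\dots,t_N\},\qquad f_i(t_{i'}):=1+\eta\one_{\{i=i'\}} .
\]
The $t_i$ are unit vectors at mutual distance $\eta$. The only pair on which
$f_i$ fails to be $1$-Lipschitz is $\{0,t_i\}$, where its ratio is $1+\eta$.
Lemma~\ref{lem:cluster} with $\Delta=\eta$ gives $A\ge c\eta^{-1/\alpha}$.
\end{proof}

In this example the process exceeds $D$ by $\eta D$, while
$\Psi\le C\eta^{1+1/\alpha}D$ for large $u$. So it attains the cross term in
\eqref{eq:cross}.

\begin{remark}\label{rem:robust}
All our lower bounds let $u\to\infty$ with the other parameters fixed. Using
the envelope at level $u+O(1)$ changes each $D_j$ by a factor $1+o(1)$. Hence
the lower bounds persist if the permitted failure probability is multiplied by
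a constant, or if $\PP(E)$ is reduced to $e^{-u}/2$.

Make the latter change in Lemma~\ref{lem:cluster} with $\alpha=2$. The symmetric
variable $Y=(Z_s-Z_t)/d(s,t)$ then satisfies
$\EE[e^{Y^2};Y\ne0]\le\frac12e^{-u}(e^u+e^{-uy_0}e^{u(1+y_0)})=1$. Therefore
\[
\EE Y^{2k}\le(k/e)^k\le\prod_{i=1}^k(i-\tfrac12),
\]
where the second inequality follows from concavity of the logarithm. The
product is the $2k$th moment of $N(0,1/2)$, so
$\EE e^{\lambda Y}\le e^{\lambda^2/4}$. This is the moment generating function
bound that yields \eqref{eq:inc} by Chernoff's inequality.
\end{remark}

\section{Proofs in Sections \ref{sec:star} and \ref{sec:mixed}}\label{app:star}

\subsection{A nearly straight chain}

In this subsection we write $|\cdot|$ for $|\cdot|_1$. The function $\rho$ is a
supremum of convex functions, and $(s-1)_+\le\rho(s)\le s$. For $x\in(0,1]$ it
follows that $\theta$ is nondecreasing, $x\le\theta(x)\le2$ and
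$\rho(\theta(x))=x$. Put $\omega(x):=x/\theta(x)$. By convexity $\omega$ is
nondecreasing, and $\rho(s)\le s\,\omega(x)$ for $s\le\theta(x)$. Since
$\Gamma(\eps)=\sup_{\eps\le x\le1}x^{-1/\alpha_1}\omega(x)$, we obtain
\begin{equation}\label{eq:omega}
\tfrac x2\le\omega(x)\le1,\qquad \omega(x)\le2\omega(\tfrac x2),\qquad
\Gamma(\eps/L)\le L^{1/\alpha_1}\Gamma(\eps)\quad(L\ge1).
\end{equation}

Let $|a|>0$. By the Hahn--Banach theorem there is a linear functional $\varphi$
with $\varphi(a)=|a|$ and $\varphi\le|\cdot|$. For any such $\varphi$ we have
$|a-b|\ge|a|-\varphi(b)$, and the definition of $\rho$ gives
\begin{equation}\label{eq:taylor}
|a+b|\le|a|+\varphi(b)+2\omega(x)|b|
\qquad\text{whenever }|b|\le\theta(x)|a| .
\end{equation}
Write $\theta_k:=\theta(x_k)$ and $\omega_k:=\omega(x_k)$ for $0\le k\le n$.
Note that $\omega_n\ge1/4$.

\begin{lemma}\label{lem:path}
Let $0\le l\le n$ and $t,z_l,\dots,z_n\in V$. Put
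\[
Q:=x_l|t|+\sum_{k=l}^n\omega_k|z_k-t|,\qquad
\mathcal G_k:=4^{-k}\mathbb Z\cap[0,1].
\]
There are $\beta_k\in\mathcal G_k$, with $\beta_n=1$, such that the points
$y_{l-1}:=0$ and $y_k:=\beta_kz_k$ satisfy
\[
\sum_{k=l}^n|y_k-y_{k-1}|\le|t|+10Q,\qquad
\sum_{k=l}^nx_k|y_k-y_{k-1}|\le9Q .
\]
\end{lemma}

\begin{proof}
Write $v=|t|$ and $a_k=|z_k-t|$, so that $a_n\le4Q$. If $v=0$, take $\beta_k=0$
for $k<n$; both sums are then at most $a_n$. Assume $v>0$.

Put $c_k:=a_k/\theta_k$ and $H_n:=0$. For $k=n,\dots,l+1$, let $H_{k-1}$ be the
least multiple of $4^{1-k}$ strictly greater than $H_k+(c_{k-1}+c_k)/v$. Thus
\begin{equation}\label{eq:H}
c_{k-1}+c_k<v(H_{k-1}-H_k)\le c_{k-1}+c_k+4^{1-k}v .
\end{equation}
Set $\beta_k:=(1-H_k)_+\in\mathcal G_k$ and $\zeta_k:=\beta_k(z_k-t)$, with
$\beta_{l-1}=0$ and $\zeta_{l-1}=0$. The numbers
$\delta_k:=\beta_k-\beta_{k-1}$ are nonnegative and sum to one, and
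\begin{equation}\label{eq:step}
y_k-y_{k-1}=\delta_kt+(\zeta_k-\zeta_{k-1}).
\end{equation}

\emph{The length.} Let $k_*$ be the first index with $\beta_{k_*}>0$; all
earlier steps vanish. If $k_*=n$, the length is $|z_n|\le v+4Q$. Suppose that
$k_*<n$. Fix one functional $\varphi$ as above for $t$. It serves for every
positive multiple of $t$ as well.

By \eqref{eq:H}, $c_{k_*}<vH_{k_*}<v$, so
$|\zeta_{k_*}|\le\theta_{k_*}\delta_{k_*}v$. Hence \eqref{eq:taylor} gives
\[
|y_{k_*}|\le\delta_{k_*}v+\varphi(\zeta_{k_*})+2\omega_{k_*}a_{k_*}.
\]
For $k>k_*$ we have $\delta_k=H_{k-1}-H_k>0$, and
\[
|\zeta_k-\zeta_{k-1}|\le a_{k-1}+a_k\le\theta_k(c_{k-1}+c_k)
\le\theta_k\delta_kv .
\]
So \eqref{eq:taylor} applies to \eqref{eq:step} and yields
\[
|y_k-y_{k-1}|\le\delta_kv+\varphi(\zeta_k-\zeta_{k-1})+2\omega_k(a_{k-1}+a_k).
\]
The linear terms telescope to $\varphi(\zeta_n)\le a_n\le4Q$. Since
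$\omega_k\le2\omega_{k-1}$, the last terms sum to at most $6Q$. This proves the
first bound.

\emph{The weighted length.} By \eqref{eq:step},
$|y_k-y_{k-1}|\le\delta_kv+a_k+a_{k-1}$, with $a_{l-1}:=0$. Since
$x_k\le2\omega_k$,
\[
\sum_kx_k(a_k+a_{k-1})\le3\sum_kx_ka_k\le6\sum_k\omega_ka_k .
\]
Next, $\delta_l\le1$ and $\delta_k\le H_{k-1}-H_k$ for $k>l$. Using
\eqref{eq:H} and $x_kc_k=\omega_ka_k$,
\[
\sum_kx_k\delta_kv\le x_lv+3\sum_k\omega_ka_k+\frac{4v}u\sum_{k\ge1}2^{-k}
\le5x_lv+3\sum_k\omega_ka_k .
\]
Adding the last two displays proves the second bound.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
By Lemma~\ref{lem:finite}, we may restrict attention to a finite $K\ni0$. Let
\[
g:=\Big\lceil\frac{\log_2\Lambda}{1+1/\alpha_1}\Big\rceil\ge1,\qquad
\mathcal I:=\{0\le k\le n:\ g\text{ divides }n-k\}.
\]
Apply Lemma~\ref{lem:nets} with $\lambda_{j,k}:=2^{k/\alpha_j}$ for $k>n$, and
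with
\[
\lambda_{1,k}:=2^gu^{1/\alpha_1}\omega_k,\qquad
\lambda_{j,k}:=u^{1/\alpha_j}\one_{\{k\in\mathcal I\}}\quad(j\ge2)
\]
for $k\le n$. The sets
$Y_k:=\{\beta\,p_is:s\in K,\ i\le k,\ \beta\in\mathcal G_i\}$ are increasing,
lie in the star hull, and contain $0$. Their size is at most
$(k+1)(4^k+1)e^{2m2^k}\le e^{(2m+2)2^k}$. We work on the event of
Lemma~\ref{lem:union} for these sets.

Fix $t\in K$ and $0\le l\le n$, and omit $t$ from the notation. Put
\[
S:=\sum_{k\ge l}\sum_j\lambda_{j,k}d_j(t,p_kt),\qquad
\nu:=1+\frac{\log_2(1/x_l)}g\ \ge\ |\mathcal I\cap[l,n]| .
\]
Apply Lemma~\ref{lem:path} with $z_k=p_kt$. Our chain starts at $0$ and visits
the points $y_k$, $k\in\mathcal I\cap[l,n]$, in order. It arrives at $y_n=p_nt$
and continues through $p_{n+1}t,p_{n+2}t,\dots$ to $t$.

Since $\lambda_{j,k}\ge\frac122^{k/\alpha_j}$ for all $k\ge n$, the links after
$p_nt$ contribute at most $CS$. An earlier link joins $y_{k'}$ to $y_k$, where
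$k\in\mathcal I$ and $k'=\max\{k-g,l-1\}$. Both points are in $Y_k$, so this
link contributes at most
\[
(1+Cx_k)\sum_ju^{1/\alpha_j}|y_k-y_{k'}|_j .
\]
For $j=1$, use the triangle inequality and $x_k\le2^gx_i$ for $k'<i\le k$. By
Lemma~\ref{lem:path}, these terms total at most
\[
u^{1/\alpha_1}\sum_{i=l}^n(1+C2^gx_i)|y_i-y_{i-1}|_1
\le D_1+C2^gu^{1/\alpha_1}Q\le(1+C2^gx_l)D_1+CS .
\]
For $j\ge2$, use $|y_k|_j\le v_j+d_j(t,p_kt)$ at each visited point. These terms
total at most $C\nu D_j+CS$.

It remains to bound $S$. For $l\le k\le n$,
\[
\lambda_{1,k}=2^g2^{k/\alpha_1}x_k^{-1/\alpha_1}\omega_k
\le2^g\Gamma(x_l)2^{k/\alpha_1}.
\]
The same bound holds for $k>n$, because $2^g\Gamma\ge1$. Now use
Lemma~\ref{lem:nets} and \eqref{eq:radii}, together with $r_{j,k}\le v_j$ for
$j\ge2$ and $k\le n$. This gives
$S\le C2^g\Gamma(x_l)\Phi_1+C\sum_{j\ge2}(\Phi_j+\nu D_j)$, and hence
\[
\|Z_t\|\le(1+C2^gx_l)D_1+C2^g\Gamma(x_l)\Phi_1+C\sum_{j\ge2}(\Phi_j+\nu D_j).
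\]

Let $x\in(0,1]$. If $x\ge1/u$, choose $l$ with $x/2<x_l\le x$ and use
\eqref{eq:omega}. If $x<1/u$, choose $l=0$; then $\Gamma(x_0)\le\Gamma(x)$ and
$x_0D_1=x_0^{1-1/\alpha_1}v_1\le2\Gamma(x)v_1$. In both cases, with $C_0\ge1$,
\[
\|Z_t\|\le(1+C_02^gx)D_1+C2^g\Gamma(x)\Psi_1
+C\sum_{j\ge2}\Big\{\Phi_j+\Big(1+\frac{\log(1/x)}g\Big)D_j\Big\}.
\]
Take $x=\eps/(C_02^g)$. By \eqref{eq:omega} and the choice of $g$,
\[
2^g\Gamma(x)\le C2^{g(1+1/\alpha_1)}\Gamma(\eps)\le C\Lambda\Gamma(\eps),
\qquad
\frac{\log(1/x)}g\le C\Big(1+\frac{\log(1/\eps)}{\log\Lambda}\Big).
\]
The event does not depend on $t$ or $\eps$, so the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:star}(a) and Corollary~\ref{cor:bern}]
Take $\Lambda=2$. The case $m=1$ is Theorem~\ref{thm:star}(a). For the
corollary, $\Gamma\le1$ by \eqref{eq:Hilbert}. Choose $\eps=D_*/(D_1+D_*)$ at
indices where $D_*>0$, and let $\eps\downarrow0$ elsewhere.
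\end{proof}

\subsection{The lower bound for one metric}

\begin{proof}[Proof of Theorem~\ref{thm:star}(b)]
Fix $x\in[16r\eps,1]$ and put $\eta:=x/(8r)$, so that $\eps\le\eta/2$.

\emph{The points.} We first find, for every $N$, unit vectors
$t_1,\dots,t_N\in V$ such that
\begin{equation}\label{eq:sep}
|t_i-t_{i'}|\le2\theta(x),\qquad |2t_i-t_{i'}|\ge1+2\eta\qquad(i\ne i').
\end{equation}
Since $\rho(\theta(x))=x$, there are $a,b\in V$ with $|a|=1$,
$|b|\le\theta(x)$ and $\frac12(|a+b|+|a-b|)\ge1+x/2$. The function
$\phi(s):=\frac12(|a+sb|^r+|a-sb|^r)$ is convex, with $\phi(0)=1$ and
$\phi(1)\ge1+x/2$. In particular, $\phi(3)\ge3\phi(1)-2$.

A finite $\ell_r$-sum of copies of $V=\ell_r(F)$ is isometric to $V$. We may
therefore work in $L_r(\{-1,1\}^N;V)$ with the uniform measure. Define
$t_i(\sigma):=\phi(1)^{-1/r}(a+\sigma_ib)$. These are unit vectors, and they
satisfy the first part of \eqref{eq:sep}. As $2\sigma_i-\sigma_{i'}$ is uniform
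on $\{\pm1,\pm3\}$,
\[
|2t_i-t_{i'}|^r=\frac{\phi(1)+\phi(3)}{2\phi(1)}\ge2-\frac1{\phi(1)}
\ge1+\frac x3 .
\]
Finally, $(1+x/3)^{1/r}\ge1+r^{-1}\log(1+x/3)\ge1+x/(4r)=1+2\eta$.

\emph{The functions.} Let $T$ be the union of the segments $[0,t_i]$, which
meet only at $0$. Set
\[
f_i(\beta t_{i'}):=\beta\,(1+\eta\one_{\{i=i'\}}),\qquad0\le\beta\le1 .
\]
Off its own segment, $f_i$ is the norm. So, for a given pair of points, at most
two of the $f_i$ fail to be $1$-Lipschitz on that pair. On its own segment,
$f_i$ has slope $1+\eta$.

It remains to compare $\beta t_i$ with $\beta't_{i'}$ for $i'\ne i$. Let
$d\ge|\beta-\beta'|$ be their distance, and let $h:=\beta(1+\eta)-\beta'$ be the
increment of $f_i$. Clearly $-h\le d$. If $\beta'\le\beta/2$, then
$h\le(1+2\eta)(\beta-\beta')\le(1+2\eta)d$. If $\beta'>\beta/2$, then
\eqref{eq:sep} gives
\[
d\ge\frac\beta2|2t_i-t_{i'}|-\Big(\beta'-\frac\beta2\Big)
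\ge\beta(1+\eta)-\beta'=h .
\]
Thus $f_i$ is $(1+2\eta)$-Lipschitz, and Lemma~\ref{lem:cluster} applies with
$\Delta=2\theta(x)$. It gives $A\ge c_{\alpha,r}x^{1-1/\alpha}/\theta(x)$.
Take the supremum over $x$, and use
$\Gamma(16r\eps)\ge(16r)^{-1/\alpha}\Gamma(\eps)$ from \eqref{eq:omega}.

\emph{Linear processes in $\ell_2$.} For $\eta\in[2\eps,1]$, put
$b:=\sqrt{2\eta+\eta^2}\le\sqrt{3\eta}$. On $\RR^{N+1}$ define
\[
f_i(z):=\frac{z_0+bz_i}{1+2/u},\qquad t_i:=\frac{e_0+be_i}{1+\eta}.
\]
Each $f_i$ has norm at most $1+\eta$, and $f_i(t_i)=(1+\eta)/(1+2/u)$. We have
$|f_i(z)|\le|z|$ unless $|z_i|>|z|/u$, which happens for at most $u^2$ indices.
Lemma~\ref{lem:cluster} with $\Delta=\sqrt{6\eta}$ gives
$A\ge c\eta^{1/2-1/\alpha}$. Take $\eta=2\eps$ and $\eta=1$, and compare with
\eqref{eq:Hilbert}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
If $A$ is valid at $0$, it is valid at every $\eps$, so $\Gamma$ is bounded by
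Theorem~\ref{thm:star}(b). Conversely, if $\Gamma$ is bounded, let
$\eps\downarrow0$ in part (a). Boundedness of $\Gamma$ means that
$\theta(x)\ge c'x^{1-1/\alpha}$ on $(0,1]$ for some $c'>0$.
Lemma~\ref{lem:moduli} gives $\theta(x)\le\sqrt{3x}$, so this forces
$\alpha\ge2$. For $\alpha\ge2$, the substitution $x=\rho(s)$ turns it into
$\rho(s)=O(s^{\alpha/(\alpha-1)})$. For $\ell_p$, insert
$\theta(x)\asymp x^{1/\min\{p,2\}}$ into \eqref{eq:Gamma}.
\end{proof}

\subsection{The lower bound for two metrics}

\begin{proof}[Proof of Theorem~\ref{thm:mixedlow}]
Put
\[
R:=\max\{6A,A^{\alpha_2}\},\qquad
J:=\Big\lfloor\frac{\log(1/\eps)}{2\log R}\Big\rfloor .
\]
We show that $J\le2B+8$. This suffices, because it gives
$\log(1/\eps)\le2(2B+9)\log R\le CB\log A$. We may assume $J\ge1$.

\emph{The construction.} For $1\le k\le J$, set
\[
b_k:=\sqrt\eps\,R^k\le1,\qquad a_k:=\sqrt\eps\,R^{-k},\qquad
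s_k:=\sum_{1\le i<k}b_i^2\le\frac{2b_k^2}{R^2},
\]
and put $b_0:=0$ and $a_{J+1}:=0$. Let $u\ge2$. Take a tree of depth $J$ with
root $o$, in which each node of depth $k-1$ has
$\lceil u^2e^{ub_{k-1}^2}\rceil$ children. For $k\ge1$, the number $M_k$ of
nodes of depth $k$ satisfies
\[
M_k\ge u^2e^{us_k},\qquad u^{-1}\log M_k\to s_k\quad(u\to\infty).
\]
Let $V$ be the space of real vectors indexed by the nodes. Equip it with the
Euclidean norm $|z|$ and the seminorm
\[
|z|_*:=\max_{1\le k\le J}\ \max_{\nu\text{ of depth }k}b_k|z_\nu| .
\]
Let $\bar d_1$ and $\bar d_2$ be the corresponding distances. For a leaf $i$,
write $i_k$ for its ancestor of depth $k$, and define
\[
f_i(z):=\frac1{1+J/u}\Big(z_o+\sum_{k=1}^Jb_kz_{i_k}\Big),\qquad
t_i:=e_o+\sum_{k=1}^Ja_ke_{i_k}.
\]

\emph{The increment condition.} Fix $z\in V$. Call a non-root node $\nu$ heavy
if $|z_\nu|>|z|/u$; there are at most $u^2$ heavy nodes. If the path to $i$ has
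none, then $|f_i(z)|\le|z|$. Otherwise let $k$ be the depth of its deepest
heavy node. We bound the terms above depth $k$ by the Cauchy--Schwarz
inequality, the term at depth $k$ by $|z|_*$, and each deeper term by $|z|/u$.
This gives
\[
|f_i(z)|\le\frac{\sqrt{1+s_k}\,|z|+|z|_*+J|z|/u}{1+J/u}
\le\sqrt{1+s_k}\,|z|+|z|_* .
\]
Let $y\ge0$. If $|f_i(z)|>\sqrt{1+y}\,|z|+|z|_*$, the path to $i$ must therefore
contain a heavy node at a depth $k$ with $s_k>y$. A uniform path contains a
given such node with probability $1/M_k\le u^{-2}e^{-uy}$. A union bound and
linearity prove \eqref{eq:cond} on all of $V$. Lemma~\ref{lem:rare} now
provides a linear process of the required kind.

\emph{The envelope.} Let $T$ consist of $0$ and the $t_i$, and let both priors
be uniform on the $t_i$. Since $a_kb_k=\eps$, for every leaf
\[
f_i(t_i)=\frac{1+J\eps}{1+J/u},\qquad D_1(t_i)=|t_i|\le1+\eps,\qquad
D_2(t_i)=\eps .
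\]
If two leaves share their ancestor of depth $k$, $0\le k\le J$, their vectors
are within Euclidean distance $(2\sum_{k'>k}a_{k'}^2)^{1/2}\le2a_{k+1}$. So a
Euclidean ball of radius $2a_{k+1}$ about $t_i$ has mass at least $1/M_k$,
where $M_0=1$. The $\bar d_2$-diameter of $\{t_i\}$ is at most $\eps$. The
values $\Psi_j(t_i)$ do not depend on $i$, and \eqref{eq:scaled} gives
\[
\limsup_{u\to\infty}\Psi_1(t_i)\le\sum_{k=1}^J2a_k\sqrt{s_k}
\le\frac{3J\eps}R\le\frac{J\eps}{2A},\qquad
\limsup_{u\to\infty}\Psi_2(t_i)\le\eps s_J^{1/\alpha_2}
\le\eps R^{-1/\alpha_2}\le\frac\eps A .
\]
By Lemma~\ref{lem:rare}, the envelope \eqref{eq:AB} is at least $f_i(t_i)$ at
some $t_i$. Letting $u\to\infty$, we obtain
\[
1+J\eps\le(1+\eps)^2+\frac{J\eps}2+\eps+B\eps .
\]
Since $(1+\eps)^2\le1+3\eps$, it follows that $J\le2B+8$.
\end{proof}

\section{Proofs in Sections \ref{sec:subg} and \ref{sec:diff}}\label{app:appl}

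\begin{proof}[Proof of Theorem~\ref{thm:borell} and Corollary~\ref{cor:vector}]
Condition \eqref{eq:inc} holds with $\alpha=2$ and $d(s,t)=\sqrt2\,|s-t|$. Every
finite $K\subset T$ containing $0$ satisfies Assumption~\ref{ass:star}. Choose
the prior on $K$ from Lemma~\ref{lem:mm}. Since
$|t|=\sqrt{2\pi}\,\EE\max\{0,\langle G,t\rangle\}\le\sqrt{2\pi}\,W(T)$, we have
$\Psi\le CW(T)$ on $K$.

For $u\ge1$, apply Theorem~\ref{thm:star}(a) with \eqref{eq:Hilbert} and let
$\eps\downarrow0$. This gives the claim for the maximum over $K$. Then let $K$
increase to a dense subset of $T$. For $u<1$, use the case $u=1$ and absorb
$\sqrt2\,\sigma(T)$ into $CW(T)$.

For the corollary, take $Z_t=\langle X,t\rangle$ on the unit ball $T$ of the
dual norm. Then $W(T)=\EE\|G\|$ and $\sigma(T)=\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diff}]
Let $V$ be the space of bounded Borel functions. The process is linear, so
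Lemma~\ref{lem:gao} gives \eqref{eq:inc} on all of $V$. The seminorm
$\mathcal V$ is Hilbertian, because its square is a limit of variances. Both
seminorms and all sample paths are Lipschitz for the uniform norm, which gives
the required measurability, separability and continuity. Finally,
Lemma~\ref{lem:gao} and $u\ge1$ give $D_1(f)\le2\sqrt{\tau/C_P}\,D_2(f)$. The
result now follows from Corollary~\ref{cor:bern}.
\end{proof}

\end{document}
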